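\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,enumitem}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Sequential Recovery in $k$-Delete Problems]{Tight Bounds for Sequential
Recovery in $k$-Delete Recoverable Robust $0$--$1$ Problems Under Budgeted
Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the $k$-delete recoverable robust $0$--$1$ problem, at most $\Gamma$ costs
deviate from their nominal values, and up to $k$ items of a plan may be deleted
once all costs are known. We ask by how much the worst-case cost grows if the
costs become known one at a time and each item must be kept or deleted on the
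spot. If the items are processed by non-decreasing worst-case cost, it does not
grow at all. This extends to deviation sets that form a matroid, and it
characterizes matroids. With $m=\min\{k,\Gamma\}$, the largest possible loss is
a factor of $\log_4 m+O(1)$ in the worst order and of
$(1+o(1))\ln m/\ln\ln m$ on average over all orders. If the scenario is fixed
before a random order is drawn, the factor is at most~$7$. One counting rule
attains all four upper bounds. The lower bounds also hold for randomized
policies that know the order.
\end{abstract}

\keywords{Robust optimization, Recoverable robustness, Budgeted uncertainty,
Non-anticipativity, Matroids}
\subjclass[2020]{90C17, 90C27, 68W27, 05B35}

\maketitle

\section{Introduction}

Plans are usually fixed before their costs are known, and robust optimization
responds by judging a plan by its worst scenario. Two established ideas make
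this judgment less pessimistic. Budgeted uncertainty \citep{BS03} limits the
number of costs that deviate from their nominal values, and recoverable
robustness \citep{LLMS09} allows the plan to be repaired afterward. The
$k$-delete recoverable robust problem of \citet{BBL26} uses both. At most
$\Gamma$ costs increase, and the decision-maker then drops the $k$ most
expensive items of the plan.

This model assumes that every cost is known before the first item is dropped. If
the plan is carried out over time, however, an item often has to be paid for or
canceled while later costs are still unknown. In this paper, we ask how much of
the value of recovery survives in that situation. A small example from one of
the applications named by \citet{BBL26} shows what is at stake.

\subsubsection*{A Maintenance Example}
Three maintenance tasks have nominal costs $(2,1,0)$ and worst-case costs
$(2,3,1)$. One cost may deviate and one task may be canceled. With full
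information, the company pays at most~$2$. Now suppose that the cost of a task
is only seen when it is due, and that task~1 is due first. If the company
cancels it, the scenario $(2,3,0)$ costs~$3$. If the company keeps it, the
scenario $(2,1,1)$ costs at least~$3$. The order $3,1,2$ avoids this loss: cancel
task~1 if task~3 has deviated, and cancel task~2 otherwise.

\medskip
We show that such an order always exists. It suffices to sort the items by their
worst-case costs, whatever $k$ and $\Gamma$ are. Hence, a decision-maker who can
schedule the items achieves the two-stage optimum without any foresight. For a
decision-maker who cannot, we determine the largest possible loss up to an
additive constant for the worst order, and up to a factor of $1+o(1)$ for a
random order.

\subsection*{Related Literature}
The closest work is \citet{BBL26}, who derive four reformulations and eight exact
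methods for the two-stage problem. Like them, we analyze the recovery cost by
means of cost thresholds. Deletion as a recovery action already appears for
knapsack problems in \citet{BKK11}. For a fixed plan, the two-stage recovery cost
is the value of the adversarial problem of two-stage robust selection; see
\citet{CGKZ18} and, for the current complexity landscape, \citet{GHW26}. In these
works, all costs are revealed at once. \citet{CGP25} study a selection problem in
which the decision-maker chooses which uncertain parameters to observe before
selecting.

Our model is a multi-stage adjustable robust problem in the sense of
\citet{BGGN04}. The two-stage problem is its perfect-information relaxation, a
type of lower bound that \citet{SPN18} use for robust lot-sizing. We determine
the gap of this relaxation for $k$-delete recovery.

Comparing a sequential decision-maker with a clairvoyant one is the theme of
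prophet inequalities \citep{KS77}. We borrow from that literature the distinction
between an adversarial, a chosen \citep{Hill83}, and a random order
\citep{EHLM17}. Those results compare expectations under independent
distributions. For cost minimization, no constant ratio is possible there, even
for identical distributions \citep{EHLM17}; see \citet{LM24} and \citet{ABF26}
for recent work. We compare worst cases under a budget that couples the items,
so neither set of results implies the other. To our knowledge, no bounds for the
sequential $k$-delete problem have been published.

\subsection*{Outline}
Section~\ref{sec:problem} defines the sequential problem and summarizes the
results. Section~\ref{sec:policy} presents the deletion policy and its basic
properties. In Section~\ref{sec:orders}, we prove the bounds for the different
orders, and we conclude in Section~\ref{sec:conclusion}.

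\section{Problem Statement and Overview of the Results}
\label{sec:problem}

Let $X\subseteq\{0,1\}^n$ be a non-empty set of plans with first-stage costs
$f\geq0$, and let $k,\Gamma\geq0$ be integers. Item~$i$ has a nominal cost
$a_i\geq0$ and a worst-case cost $b_i\geq a_i$. In the notation of \citet{BBL26},
$a_i=\bar c_i$ and $b_i=\bar c_i+\Delta c_i$. For a plan $x\in X$, let
$N=\{i: x_i=1\}$ be its set of items. For $U\subseteq N$, we define
$c^U\in\mathbb{R}^N$ by $c^U_i=b_i$ for $i\in U$ and $c^U_i=a_i$ otherwise. The
\emph{scenarios} are the vectors $c^U$ with $|U|\leq\Gamma$. Item~$i$
\emph{deviates} in a scenario~$c$ if $c_i>a_i$.

Let $R_k(c)$ be the sum of all but the $k$ largest entries of~$c$. With
$z^+=\max\{z,0\}$ and $n_c(t)=|\{i: c_i\geq t\}|$, we have
\begin{equation}
\label{eq:layers}
R_k(c)=\int_0^\infty (n_c(t)-k)^+\dd t.
\end{equation}
The $k$-delete recoverable robust problem reads
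\begin{equation}
\label{eq:two-stage}
\min_{x\in X}\ f^\top x+\beta(x)
\quad\text{with}\quad
\beta(x)=\max_{|U|\leq\Gamma}R_k(c^U).
\end{equation}

In the sequential problem, the items of $N$ arrive in an order~$\pi$, and the cost
of an item is revealed on arrival. A \emph{policy} keeps or deletes each item
immediately and irrevocably, and it deletes at most $k$ items. It knows $a$, $b$,
$\Gamma$, $\pi$, and the costs revealed so far. Its cost is the total cost of the
kept items. Let $V(x,\pi)$ be the minimum, over all policies, of the maximum cost
over all scenarios. Clearly, $V(x,\pi)\geq\beta(x)$. A \emph{randomized policy}
is a probability distribution over policies and is judged by its largest expected
cost in a scenario.

From now on, we fix the plan and write $\beta$ and $V(\pi)$. We also set
\[
m=\min\{k,\Gamma\}
\quad\text{and}\quad
\lambda(s)=\sum_{j=1}^s 2^{-\lceil\log_2 j\rceil},\quad s=0,1,2,\dots
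\]
We have $\lambda(s)=1+\log_4 s$ if $s$ is a power of two, and $\lambda$ is linear
in between. Hence, $\frac12+\log_4 s\leq\lambda(s)\leq1+\log_4 s$ holds for all
$s\geq1$.

Table~\ref{tab:results} summarizes our results. All ratios are taken with respect
to the worst-case value~$\beta$, not with respect to $R_k(c)$ for the realized
scenario~$c$.

\begin{table}[ht]
\centering
\caption{The supremum of the ratio between the optimal sequential recovery cost
and~$\beta$ over all instances with $\min\{k,\Gamma\}=m$. For random orders, the
expected cost is used.}
\label{tab:results}
\begin{tabular}{lll}
\toprule
order & ratio & reference\\
\midrule
best & $1$ & Theorem~\ref{thm:best}\\
random, scenario fixed first & at most $7$ & Theorem~\ref{thm:fixed}\\
random, scenario may depend on it & $(1+o(1))\ln m/\ln\ln m$ &
Theorems~\ref{thm:random-upper}, \ref{thm:random-lower}\\
worst & in $[\lambda(m),\lambda(m)+1]$ & Theorem~\ref{thm:worst}\\
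\bottomrule
\end{tabular}
\end{table}

\section{A Cautious Deletion Policy}
\label{sec:policy}

All our upper bounds are attained by the following rule, which we call the
\emph{cautious policy}.
\begin{quote}
With $k'$ deletions left, keep the current item if and only if, in some scenario
consistent with the observations, at least $k'$ later items cost at least as much
as the current one.
\end{quote}
For $k'=0$, the item is always kept, so the policy is feasible. Under budgeted
uncertainty, the test amounts to two counts; see Algorithm~\ref{alg:cautious}. The
policy does not use the order of the items still to come. We denote its cost in
order~$\pi$ and scenario~$c$ by $C(\pi,c)$.

\begin{algorithm}[ht]
\caption{The Cautious Policy Under Budgeted Uncertainty}
\label{alg:cautious}
\begin{algorithmic}[1]
\REQUIRE Items $N$ with costs $a\leq b$, budgets $k$ and $\Gamma$
\ENSURE An immediate decision for each arriving item
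\STATE Set $N'\gets N$, $k'\gets k$, and $\Gamma'\gets\Gamma$.
\FOR{each arriving item $i$ with revealed cost $c_i$}
\STATE Remove $i$ from $N'$. If $c_i>a_i$, set $\Gamma'\gets\Gamma'-1$.
\IF{$|\{j\in N': a_j\geq c_i\}|+\Gamma'\geq k'$ and
$|\{j\in N': b_j\geq c_i\}|\geq k'$}
\STATE Keep $i$.
\ELSE
\STATE Delete $i$ and set $k'\gets k'-1$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $t\geq0$, we define the non-increasing functions
\[
P(t)=n_a(t)+\Gamma-k,\qquad Q(t)=n_b(t)-k,\qquad
e(t)=\bigl(\min\{P(t),Q(t)\}\bigr)^+.
\]
The largest value of $n_c(t)$ over all scenarios is $k+\min\{P(t),Q(t)\}$. For an
integer $s\geq1$, we further define
\[
\psi_s(t)=\bigl(\min\{P(t),s\}+\min\{Q(t),s\}-s\bigr)^+.
\]
Our analysis rests on two lemmas, which are proved in Appendix~\ref{sec:proofs}.
The first one limits what the policy keeps, and the second one bounds $\beta$ from
below.

\begin{lemma}
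\label{lem:count}
Consider any order, any scenario~$c$, and any $t\geq0$. Suppose that the cautious
policy keeps an item~$i$ with $c_i\geq t$, and let $S$ be the set of items kept up
to and including~$i$. Then,
\begin{enumerate}
\item $S$ contains every item~$j$ with $c_j\leq t$ that arrives before~$i$,
\item at most $P(t)$ items $j\in S$ deviate or satisfy $a_j\geq t$,
\item at most $Q(t)$ items $j\in S$ satisfy $b_j\geq t$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:psi}
For every integer $s\geq1$, we have $\int_0^\infty\psi_s(t)\dd t\leq\beta$.
\end{lemma}

For a given order and scenario, let $\kappa(t)$ be the number of kept items of cost
at least~$t$, so that $C(\pi,c)=\int_0^\infty\kappa(t)\dd t$.

\begin{proposition}
\label{prop:basic}
Let $t\geq0$ and let $s\geq1$ be an integer.
\begin{enumerate}
\item We have $t\,e(t)\leq\beta$.
\item If $s\leq\max\{P(t),Q(t)\}$, then
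$\int_0^t\min\{e(\tau),s\}\dd\tau\leq\beta$.
\item We have $\int_0^\infty\min\{e(\tau),s\}\dd\tau\leq\lambda(s)\beta$.
\item For every order and every scenario, we have $\kappa(t)\leq e(t)$ and
$\int_0^\infty(\kappa(\tau)-m)^+\dd\tau\leq\beta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $e(t)\geq1$, some scenario has $k+e(t)$ entries of size at least~$t$.

(ii) For $\tau\leq t$, one of $P(\tau)$ and $Q(\tau)$ is at least~$s$. Hence,
$\psi_s(\tau)=\min\{e(\tau),s\}$, and Lemma~\ref{lem:psi} applies.

(iii) Denote the integral by $H_s$ and set $H_0=0$. Because $e$ is integer-valued,
\[
\psi_s\geq(2\min\{e,s\}-s)^+
=2\min\{e,s\}-\min\{e,\lfloor s/2\rfloor\}-\min\{e,\lceil s/2\rceil\}.
\]
Lemma~\ref{lem:psi} thus yields
$2H_s\leq\beta+H_{\lfloor s/2\rfloor}+H_{\lceil s/2\rceil}$ and, in particular,
$H_1\leq\beta$. Moreover,
\begin{equation}
\label{eq:lambda}
2\lambda(s)=1+\lambda(\lfloor s/2\rfloor)+\lambda(\lceil s/2\rceil),\quad s\geq1.
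\end{equation}
Indeed, this holds for $s=1$, and both sides grow by $2^{1-\lceil\log_2s\rceil}$ when
passing from $s-1$ to $s\geq2$. The claim follows by induction.

(iv) Apply Lemma~\ref{lem:count} to the last kept item of cost at least~$t$, if there
is one. Every kept item of cost at least $t$ is counted in both (ii) and (iii) of the
lemma, so $\kappa(t)\leq e(t)$. If $m=k$, the second claim follows from
$\kappa\leq n_c$ and~\eqref{eq:layers}. If $m=\Gamma$, we have
$(\kappa-\Gamma)^+\leq(P-\Gamma)^+=(n_a-k)^+$, whose integral is $R_k(a)\leq\beta$.
\end{proof}

\section{Bounds for Different Orders}
\label{sec:orders}

\subsection{The Best Order}

In this subsection only, we allow more general uncertainty sets. Let $\I$ be a
non-empty family of subsets of $N$ that is closed under taking subsets, and let the
scenarios be the vectors $c^U$ with $U\in\I$. The definitions of $\beta$, $V$, and
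the cautious policy carry over. Recall that $\I$ is a \emph{matroid} if, for all
$I,J\in\I$ with $|I|<|J|$, there is $j\in J\setminus I$ with $I\cup\{j\}\in\I$.
Budgeted uncertainty is the uniform matroid. Separate budgets for disjoint or nested
groups of items give further examples.

\begin{theorem}
\label{thm:best}
Let $\I$ be a matroid and let $\pi$ be any order of non-decreasing worst-case
costs~$b_i$. Then, $C(\pi,c)\leq\beta$ holds for all scenarios~$c$. Hence,
$V(\pi)=\beta$.
\end{theorem}

\begin{proof}
We use induction on $|N|$, the case $N=\emptyset$ being trivial. Let item~$1$ arrive
first and fix its cost~$c_1$. The possible cost vectors of the other items are the
scenarios of a matroid $\I'$ on $N\setminus\{1\}$. It arises from $\I$ by contracting
item~$1$ if $c_1>a_1$, and by deleting item~$1$ otherwise. In this proof, $c^U$ denotes
a vector on $N\setminus\{1\}$. We set $\beta'_l=\max_{U\in\I'}R_l(c^U)$ and note that
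$R_k(c_1,c^U)\leq\beta$ for all $U\in\I'$.

First, suppose that the policy deletes item~$1$. By induction, it pays at most
$\beta'_{k-1}$. Every $c^U$ with $U\in\I'$ has fewer than $k$ entries of size at
least~$c_1$. Thus, $R_{k-1}(c^U)=R_k(c_1,c^U)$, which gives $\beta'_{k-1}\leq\beta$.

Second, suppose that the policy keeps item~$1$. By induction, it pays at most
$c_1+\beta'_k$. Let $Y=\{i\neq1: a_i\geq c_1\}$ and $Z=\{i\neq1: a_i<c_1\}$. By the choice
of the order, $b_i\geq b_1\geq c_1$ holds for all~$i$. Hence, the entries of $c^U$ of size
at least $c_1$ are exactly those in $Y\cup(U\cap Z)$. Because item~$1$ is kept, there is
$U'\in\I'$ with $|Y|+|U'\cap Z|\geq k$.

Among all $U\in\I'$ with $R_k(c^U)=\beta'_k$, choose one that maximizes $|U\cap Z|$. Assume
that $|Y|+|U\cap Z|<k$. Then, the entries in $Y$ are among the $k$ largest ones of both
$c^U$ and $c^{U\cap Z}$, so $R_k(c^{U\cap Z})=\beta'_k$. Since $|U\cap Z|<|U'\cap Z|$, we can
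add an element of $U'\cap Z$ to $U\cap Z$ and stay in~$\I'$. This does not decrease $R_k$,
which contradicts the choice of~$U$. Therefore, $c^U$ has at least $k$ entries of size at
least~$c_1$, and $c_1+\beta'_k=R_k(c_1,c^U)\leq\beta$.
\end{proof}

By Theorem~\ref{thm:best}, the multi-stage problem
\[
\min_{x\in X}\ f^\top x+\min_\pi V(x,\pi)
\]
has the same optimal value and the same optimal plans as
Problem~\eqref{eq:two-stage}, for every set~$X$. Any exact method for the two-stage
problem, followed by one sort, thus solves the multi-stage problem. Next, we show that
the theorem characterizes matroids.

\begin{proposition}
\label{prop:converse}
Suppose that $\I$ is not a matroid. Add one item that never deviates and let $k=2$. Then,
there are costs $a\leq b$ such that $V(\pi)>\beta$ for every order~$\pi$ of non-decreasing
worst-case costs.
\end{proposition}

\begin{proof}
We begin with a standard reduction. Choose $I,J\in\I$ violating the matroid property with
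$|I\setminus J|$ minimal. This difference is non-empty. Call one of its elements~$1$ and
set $S=I\setminus\{1\}$. By minimality, $S$ can be augmented twice from~$J$, say by items
$2$ and~$3$. Thus, $S\cup\{1\}$ and $S\cup\{2,3\}$ belong to~$\I$, whereas $S\cup\{1,2\}$
and $S\cup\{1,3\}$ do not.

Call the new item~$0$. We set $(a_i,b_i)$ to $(12,12)$ for item~$0$, to $(10,13)$ for
item~$1$, to $(11,13)$ for items $2$ and~$3$, to $(0,10)$ on~$S$, and to $(0,0)$ elsewhere.
On the items $0,\dots,3$, the scenarios of $S\cup\{1\}$ and $S\cup\{2,3\}$ read
\[
(12,13,11,11)\quad\text{and}\quad(12,10,13,13).
\]
Both satisfy $R_2=10|S|+22$, and every scenario in which all of $S$ deviates is dominated
by one of them. Every other scenario satisfies $R_2\leq10(|S|-1)+25$. Hence,
$\beta=10|S|+22$. To pay at most~$\beta$, a policy has to delete item~$0$ in the first
scenario and keep it in the second. This is impossible because the two scenarios agree
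on item~$0$ and all items before it.
\end{proof}

\subsection{The Worst Order}

We return to budgeted uncertainty. Our lower bounds use the following \emph{two-sided
instances} with $k=\Gamma=m\geq1$. Each item has a \emph{value} $v_i\in[0,W)$ for some
$W>0$. There are exactly $m$ items of type~A, which have $(a_i,b_i)=(v_i,W)$. All other
items are of type~B and have $(a_i,b_i)=(0,v_i)$ with $v_i>0$. We call an item
\emph{active} if it costs~$v_i$. The deviating items are the inactive ones of type~A and
the active ones of type~B. Thus, a choice of active items is a scenario if and only if it
contains at least as many items of type~A as of type~B. For $0<t\leq W$, the numbers
$P(t)$ and $Q(t)$ count the items of value at least~$t$ of type~A and~B, respectively.

\begin{lemma}
\label{lem:two-sided}
Every two-sided instance satisfies $\beta=\max_{1\leq s\leq m}\int_0^\infty\psi_s(t)\dd t$.
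\end{lemma}

\begin{proof}
Let $c$ be a scenario with $s$ active items of type~A. For $0<t\leq W$, we have
$n_c(t)\leq m-s+\min\{P(t),s\}+\min\{Q(t),s\}$. By~\eqref{eq:layers}, $R_k(c)=0$ if $s=0$,
and $R_k(c)\leq\int_0^\infty\psi_s(t)\dd t$ otherwise. Lemma~\ref{lem:psi} gives the
converse inequality.
\end{proof}

\begin{theorem}
\label{thm:worst}
For every order~$\pi$ and every scenario~$c$, we have
\[
C(\pi,c)\leq(\lambda(m)+1)\beta.
\]
Conversely, for all $m\geq1$ and $\varepsilon>0$, there are an instance with $k=\Gamma=m$ and
$\beta=1$ and an order in which every randomized policy has worst-case expected cost at
least $\lambda(m)-\varepsilon$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:basic}(iv), we have $\kappa\leq\min\{e,m\}+(\kappa-m)^+$.
Integrating and using parts (iii) and~(iv) gives the upper bound.

For the lower bound, take $W>1$ and the two-sided instance with $m$ pairs of items. Pair~$j$
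consists of one item of each type, both of value $v_j=2^{-\lceil\log_2j\rceil}$. On $(0,W]$,
we have $P=Q=e$. Thus, the estimate of $\psi_s$ in the proof of
Proposition~\ref{prop:basic}(iii) is an equality, and $H_s=\lambda(s)$ for $s\leq m$. By
\eqref{eq:lambda} and Lemma~\ref{lem:two-sided}, we obtain $\beta=1$.

Let the pairs arrive in the order $1,\dots,m$, and let $c^j$ be the scenario in which exactly
the first $j$ pairs are active. Consider a randomized policy with worst-case expected
cost~$\omega$. Let $d_j$ be its expected number of deletions among the first $j$ pairs, which
is the same in $c^j$ and~$c^m$. In~$c^j$, there are $m-j$ later items of cost~$W$, so
$\omega\geq W(d_j-j)$. With $v_{m+1}=0$, the scenario $c^m$ then yields
\[
\omega\geq\sum_{j=1}^m(v_j-v_{j+1})(2j-d_j)
\geq\sum_{j=1}^m(v_j-v_{j+1})\Bigl(j-\frac{\omega}{W}\Bigr)
=\lambda(m)-\frac{\omega}{W}.
\]
The claim follows for large~$W$.
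\end{proof}

In particular, if the order is prescribed and $m\geq1$, an optimal solution to
Problem~\eqref{eq:two-stage} together with the cautious policy is within a factor of
$2+\log_4m$ of the best combination of plan and policy.

\subsection{A Random Order}

We now draw $\pi$ uniformly at random and study $\E_\pi[V(\pi)]$, so the scenario may depend
on the order. By Theorem~\ref{thm:worst}, we may assume that $\beta>0$. Then,
\[
h=\max\{t: e(t)\geq1\}
\]
exists and satisfies $0<h\leq\beta$ as well as $P(h),Q(h)\geq1$. In a given scenario, we call
item~$i$ \emph{regular} if $c_i<h$ and, in addition, $i$ deviates or $b_i\geq h$.

\begin{lemma}
\label{lem:regular}
For every order and every scenario, the kept items that are not regular cost at
most~$\beta$ in total.
\end{lemma}

\begin{proof}
Because $\kappa\leq e$, no kept item costs more than~$h$, and at most $e(h)$ kept items cost
exactly~$h$. Every other non-regular kept item has $c_i=a_i$ and $b_i<h$. The total is thus at
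most $h\,e(h)+\sum_{i: b_i<h}a_i$. This is a lower bound on $R_k(c')$ for a scenario $c'$ with
$n_{c'}(h)=k+e(h)$.
\end{proof}

\begin{theorem}
\label{thm:random-upper}
We have
\[
\E_\pi\Bigl[\max_c C(\pi,c)\Bigr]\leq(1+o(1))\frac{\ln m}{\ln\ln m}\,\beta,
\]
where the term $o(1)$ depends only on $m$ and vanishes as $m\to\infty$.
\end{theorem}

The proof splits the cost levels into two classes. At a level with many items, a whole range of
lower levels contributes at most~$\beta$. At a level with few items, these items are spread out
over time, and the adversary does not have enough time to exploit many such levels.

\begin{proof}
Scale the costs so that $\beta=1$. Set $\ell=\lceil\ln m\rceil$ and $M=\ell/\ln^3\ell$, where $m$
is so large that $M\geq2$. Let $\kappa'(t)$ be the number of kept regular items of cost at
least~$t$. By Lemma~\ref{lem:regular}, $C(\pi,c)\leq1+\int_0^h\kappa'(t)\dd t$.
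Proposition~\ref{prop:basic} gives $\kappa'(t)\leq e(t)\leq1/t$ and
\[
\int_0^{1/m}\kappa'(t)\dd t\leq1+\int_0^\infty(\kappa(t)-m)^+\dd t\leq2,
\qquad
\int_{\ell^{-2}}^1\kappa'(t)\dd t\leq2\ln\ell.
\]
It remains to consider the levels $t<h$ with $1/m\leq t\leq\ell^{-2}$. We call such a level
\emph{dense} if $\max\{P(t),Q(t)\}\geq M/t$, and \emph{sparse} otherwise. This classification
depends on neither the order nor the scenario.

\emph{Dense levels.} Let $t$ be dense and let $s=\max\{P(t),Q(t)\}$. For $\tau\in[t/M,t]$, we have
$e(\tau)\leq M/t\leq s$. Proposition~\ref{prop:basic}(ii) thus gives
$\int_{t/M}^te(\tau)\dd\tau\leq1$. Hence, the dense levels in an interval $(M^{-i-1},M^{-i}]$
contribute at most $1$ to the integral of~$\kappa'$, as we see by letting $t$ tend to their
supremum. In total, the dense levels contribute at most $1+\ell/\ln M$.

\emph{Sparse levels.} Let $Z(t)$ be the set of items $i$ for which $a_i$ or $b_i$ lies in $[t,h)$.
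In every scenario, it contains all regular items of cost at least~$t$. For sparse~$t$, we have
\[
|Z(t)|\leq P(t)-P(h)+Q(t)-Q(h)\leq2M/t.
\]
The sets $Z(t)$ are nested, so we can list the items such that each $Z(t)$ is an initial segment
of the list.

We generate $\pi$ from independent uniform arrival times in $[0,1]$, and we divide $[0,1]$ into
$\ell$ slots of equal length. By the Chernoff bound, a given slot receives more than $2z/\ell$ of
the items with list position at most $z$ with probability at most $\exp(-z/(3\ell))$. The
probability that this happens for some slot and some integer $z\geq\ell^2$ is
$O(\ell^2\exp(-\ell/3))$. Because the cost is always $O(\ell)$ by Theorem~\ref{thm:worst}, this
event adds $o(1)$ to the expectation. Suppose that it does not occur. Taking
$z=\lceil2M/t\rceil\in[\ell^2,3M/t]$ shows that
\begin{equation}
\label{eq:slots}
\text{each slot contains at most }\frac{6M}{\ell t}\text{ items of }Z(t)
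\text{ for every sparse }t.
\end{equation}

Now fix any scenario and number the kept regular items in their order of arrival. Suppose that the
$j$th one costs at least~$t$, where $t$ is sparse. Every regular item~$i$ deviates or satisfies
$b_i\geq h>t$. Hence, Lemma~\ref{lem:count}(ii) and~(iii) yield
\begin{equation}
\label{eq:position}
j\leq P(t)+Q(t)\leq2M/t.
\end{equation}
For $r\geq0$, let \emph{epoch}~$r$ consist of the items with numbers in $[2^r,2^{r+1})$.
By~\eqref{eq:position}, it contributes to $\kappa'(t)$ at a sparse level only if $t\leq2M2^{-r}$.
Since $t\geq1/m$, only the first $O(\ell)$ epochs matter. Let $\sigma_r$ be the number of slots in
which items of epoch~$r$ arrive. The epochs follow each other in time, so the sum of $\sigma_r$ over
these epochs is $O(\ell)$. By~\eqref{eq:slots}, the contribution of epoch~$r$ to the integral over
the sparse levels is at most
\[
\int_0^{M2^{-r}/\ell}2^r\dd t
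+\int_{M2^{-r}/\ell}^{2M2^{-r}}\frac{6M\sigma_r}{\ell t}\dd t
=\frac M\ell\bigl(1+6\sigma_r\ln(2\ell)\bigr).
\]
Summing over the epochs gives $O(M\ln\ell)=O(\ell/\ln^2\ell)$, simultaneously for all scenarios.

Altogether, the expectation is at most $\ell/\ln M+O(\ell/\ln^2\ell)=(1+o(1))\ell/\ln\ell$.
\end{proof}

No policy does better, not even in the leading constant.

\begin{theorem}
\label{thm:random-lower}
For all large~$m$, there is an instance with $k=\Gamma=m$ and $\beta>0$ with the following property.
For a $1-o(1)$ fraction of all orders, every randomized policy has worst-case expected cost at least
\[
(1-o(1))\frac{\ln m}{\ln\ln m}\,\beta.
\]
\end{theorem}

The instance offers the policy $J$ batches of cheap items, each of total cost~$1$. If the policy
deletes a noticeable part of a batch, the adversary can answer with much more expensive items. The
types alternate from batch to batch, which keeps $\beta$ close to~$1$.

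\begin{proof}
\emph{The instance.} We set
\[
K=\lceil\ln\ln m\rceil,\qquad
J=\Bigl\lfloor\frac{\ln m}{\ln(K^2\ln m)}\Bigr\rfloor-1,\qquad
M=KJ,\qquad D=KM.
\]
Let $m$ be so large that $K\geq10$ and $J\geq1$. We have $J=(1-o(1))\ln m/\ln\ln m$ and, because
$D\leq K^2\ln m$, also $3MD^J\leq D^{J+1}\leq m$. We build a two-sided instance with $W=1$ that has
two groups of items for each $j=1,\dots,J$:
\begin{itemize}
\item the \emph{threats} $T_j$, which are $D^j$ items of value $MD^{-j}$, and
\item the \emph{lures} $L_j$, which are $MD^j$ items of value $D^{-j}$.
\end{itemize}
For even~$j$, the group $L_j$ is of type~A and $T_j$ is of type~B. For odd~$j$, the types are
exchanged. Hence, $L_j$ and $T_{j+1}$ have the same type. Along the sequence
$T_1,L_1,T_2,\dots,L_J$, the values decrease and the sizes grow by a factor of at least~$K$ in each
step. Thus, an initial segment of this sequence has at most $1+2/K\leq2$ times as many items as its
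last group. Finally, we add \emph{fillers} of type~A and value~$0$ until there are $m$ items of
type~A. There are at least $MD^J$ fillers.

\emph{The two-stage value.} Clearly, $\beta>0$. We use Lemma~\ref{lem:two-sided} to show that
$\beta\leq1+6/K$. Fix $s\geq1$. On $(0,1]$, we have $\psi_s\leq\min\{P,Q,s\}$, and $\psi_s$ vanishes
wherever $P+Q\leq s$. Let $j$ be the smallest index for which the groups up to $L_j$ contain more
than $s$ items. If there is none, then $\psi_s(t)=0$ for all $t>0$. Otherwise, $s\leq2MD^j$ and
$\psi_s(t)=0$ for $t>MD^{-j}$. Three ranges remain.
\begin{enumerate}
\item For $D^{-j}<t\leq MD^{-j}$, only the groups up to $T_j$ have value at least~$t$. One of the two
types occurs among them only up to $T_{j-1}$ (and not at all if $j=1$). Hence,
$\psi_s(t)\leq2D^{j-1}$, and this range contributes at most $2M/D=2/K$.
\item For $D^{-j-1}<t\leq D^{-j}$, only groups up to $T_{j+1}$ can have value at least~$t$. One of the
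types occurs among them only up to~$T_j$. Hence, $\psi_s(t)\leq(1+2/K)D^j$, and this range
contributes at most $1+2/K$.
\item The range $t\leq D^{-j-1}$ contributes at most $sD^{-j-1}\leq2/K$.
\end{enumerate}

\emph{Good orders.} We again use independent uniform arrival times in $[0,1]$. For $j=1,\dots,J$,
let slot~$j$ be the interval $[2(j-1)/M,2j/M)$. The slots cover $[0,2/K)$, and we call an item
\emph{late} if it arrives afterward. The arrival times are \emph{good} if at least $2D^J$ fillers
are late and, for all~$j$,
\begin{itemize}
\item at least $D^j$ items of $L_j$ arrive in slot~$j$, and
\item at most $4D^j/K$ items of $T_j$ are not late.
\end{itemize}
These counts are binomial with means at least $4D^J$, exactly $2D^j$, and exactly $2D^j/K$,
respectively. By Chebyshev's inequality, a binomial variable with mean~$\mu$ differs from $\mu$ by
$\mu/2$ or more with probability at most $4/\mu$. Thus, the arrival times are good with probability
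$1-O(K/D)=1-o(1)$.

\emph{The sequential value.} Fix good arrival times. For each~$j$, fix a \emph{batch} of $D^j$ items
of $L_j$ that arrive in slot~$j$. Let $c^j$ be the scenario whose active items are the batches
$1,\dots,j$, exactly $(1-4/K)D^j$ late items of~$T_j$, and as few late fillers as are needed to obtain
a scenario. Because $L_j$ and $T_j$ have different types, each type has at most
$D+\dots+D^j\leq(1+1/K)D^j$ active items outside the fillers. Hence, there are enough late fillers,
and $c^j$ has at most $(1+1/K)D^j$ active items of type~A. The scenarios $c^j$ and $c^J$ agree until
the end of slot~$j$.

Consider a randomized policy with worst-case expected cost~$\omega$ for this order. Let $d_j$ be the
expected fraction of batch~$j$ that it deletes, which is the same in $c^j$ and~$c^J$. In~$c^j$, the
inactive items of type~A and the active threats each cost at least $MD^{-j}$. Their number is at least
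\[
m-(1+1/K)D^j+(1-4/K)D^j=m-5D^j/K.
\]
In expectation, at most $m-d_jD^j$ of them are deleted. Therefore, $\omega\geq M(d_j-5/K)$. Each batch
has total cost~$1$, so the scenario $c^J$ yields
\[
\omega\geq\sum_{j=1}^J(1-d_j)\geq J\Bigl(1-\frac5K-\frac\omega M\Bigr)
=J\Bigl(1-\frac5K\Bigr)-\frac\omega K.
\]
It follows that $\omega\geq(1-6/K)J$. Together with $\beta\leq1+6/K$, this proves the claim.
\end{proof}

\subsection{A Random Order and a Fixed Scenario}

The scenarios in the last proof are tailored to the order. If the costs do not depend on the order,
the loss is bounded by a constant.

\begin{theorem}
\label{thm:fixed}
For every scenario~$c$, we have $\E_\pi[C(\pi,c)]\leq7\beta$.
\end{theorem}

\begin{proof}
We split the regular items into two classes. The first one consists of the deviating items, which have
$c_i=b_i<h$. For this class, we set $(F,G)=(P,Q)$. The second one consists of the items with
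$c_i=a_i<h\leq b_i$. For this class, we set $(F,G)=(Q,P)$. By Lemma~\ref{lem:regular}, it suffices to
show that the kept items of each class cost at most $3\beta$ in expectation.

Fix a non-empty class and number its items so that their costs are $w_1\geq\dots\geq w_d$. The items
$1,\dots,j$ are counted in $G(w_j)$ but not in $G(h)\geq1$. Hence,
\begin{equation}
\label{eq:G}
G(w_j)\geq j.
\end{equation}
Suppose that item~$j$ is kept, and apply Lemma~\ref{lem:count} with $t=w_j$. By part~(i), all of the
items $j+1,\dots,d$ that arrive before $j$ are kept. By part (ii) or~(iii), depending on the class,
item~$j$ is thus among the first $F(w_j)$ of the items $j,\dots,d$ to arrive. Therefore,
\begin{equation}
\label{eq:prob}
\Pr[j\text{ is kept}]\leq\frac{F(w_j)}{d-j+1}.
\end{equation}
We use Proposition~\ref{prop:basic}(ii) in the following form.
\begin{itemize}
\item[($*$)] Let $s\leq\max\{P(t),Q(t)\}$, and consider at most $s$ items of cost at most~$t$. If, for
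every~$\tau$, at most $e(\tau)$ of them cost $\tau$ or more, their total cost is at most~$\beta$.
\end{itemize}
Let $q=\lceil d/2\rceil$. By \eqref{eq:G} and $\kappa\leq e$, statement~($*$) with $s=q$ and $t=w_q$
shows that the kept items $j>q$ cost at most $\beta$ in every order.

For $j\leq q$, we have $d-j+1\geq q$. By~\eqref{eq:prob}, the expected cost of the kept items $j\leq q$
is at most
\[
\sum_{j=1}^qw_j\frac{\min\{q,F(w_j)\}}{q}
=\frac1q\sum_{\substack{1\leq j,s\leq q\\ s\leq F(w_j)}}w_j.
\]
For fixed~$j$, there are at most $\min\{j,F(w_j)\}\leq e(w_j)$ terms with $s\leq j$. They sum to at most
$\beta$ by Proposition~\ref{prop:basic}(i). For fixed~$s$, the terms with $j<s$ belong to fewer than $s$
items, each of which satisfies $e(w_j)\geq j$ by~\eqref{eq:G}. So, for every~$\tau$, at most $e(\tau)$ of
these items cost $\tau$ or more. Their largest cost~$t$ satisfies $F(t)\geq s$. By~($*$), these terms
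also sum to at most~$\beta$. The displayed expression is thus at most $2\beta$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The assumption that all costs are known before the first deletion can be dropped at no cost if the
items can be scheduled. Sorting by worst-case cost and deleting cautiously attains the two-stage
value, and matroids are exactly the deviation structures for which this order is always sufficient.
If the order is given, the loss can be logarithmic in $\min\{k,\Gamma\}$. A random order saves a
factor of order $\ln\ln m$ if the scenario may depend on it, and it makes the loss constant otherwise.

Some questions remain. We have not determined the exact worst-order ratio within the interval
$[\lambda(m),\lambda(m)+1]$, and we do not claim that the constant~$7$ is optimal. It would also be
useful to have exact methods for choosing the plan when the order is prescribed or restricted by
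precedence constraints.

\appendix

\section{Proofs of Lemmas~\ref{lem:count} and~\ref{lem:psi}}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Define $P_r$ and $Q_r$ like $P$ and~$Q$, but with the values of $N'$, $k'$, and $\Gamma'$ after $r$
iterations of Algorithm~\ref{alg:cautious}. Let $g_r=\min\{P_r,Q_r\}$, which is a non-increasing
function. If item~$j$ arrives in step~$r$, then
\begin{align*}
P_r(t)&=P_{r-1}(t)-[a_j\geq t]-[j\text{ deviates}]+[j\text{ is deleted}],\\
Q_r(t)&=Q_{r-1}(t)-[b_j\geq t]+[j\text{ is deleted}],
\end{align*}
where $[\,\cdot\,]$ is $1$ if the condition holds and $0$ otherwise. If $c_j\geq t$, at least one unit is
subtracted in each line. By the test in the algorithm, $g_r(c_j)\geq0$ if $j$ is kept, and
$g_r(c_j)\leq0$ if $j$ is deleted. Hence, there are three kinds of steps.
\begin{enumerate}[label=(\alph*)]
\item Item~$j$ is kept. Then, neither $P_r(t)$ nor $Q_r(t)$ increases. If $c_j\geq t$, both decrease, and
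$g_{r-1}(t)>g_r(t)\geq g_r(c_j)\geq0$.
\item Item~$j$ is deleted and $c_j>t$. Again, neither quantity increases.
\item Item~$j$ is deleted and $c_j\leq t$. Then, $g_r(t)\leq g_r(c_j)\leq0$.
\end{enumerate}
After a step of kind~(c), the value $g_r(t)$ therefore stays non-positive. By~(a), no item of cost at
least $t$ is kept from then on. Thus, no such step precedes the arrival of~$i$, which proves~(i).

Consequently, $P_r(t)$ and $Q_r(t)$ do not increase up to and including the step of~$i$, and both are
non-negative after this step. Each item counted in (ii) decreases $P_r(t)$, and each item counted in
(iii) decreases $Q_r(t)$. This proves (ii) and~(iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
Let $B$ consist of $k+s$ items with the largest costs~$b_i$, or of all items if there are fewer. Let $U$
consist of $\Gamma$ items of $B$ with the smallest costs~$a_i$, or of all of $B$ if there are fewer. Set
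$c=c^U$. By~\eqref{eq:layers}, it suffices to show that
\[
n_c(t)-k\geq\min\{P(t),s\}+\min\{Q(t),s\}-s
\]
holds for every~$t$. We distinguish two cases.

First, suppose that some item $i\notin B$ has $a_i\geq t$. Then, $|B|=k+s$ and $b_j\geq t$ for all
$j\in B$. If $U$ contains every $j\in B$ with $a_j<t$, we obtain $n_c(t)\geq k+s$. Otherwise, $U$ consists
of $\Gamma$ items with $a_j<t\leq b_j$, so $n_c(t)=n_a(t)+\Gamma=k+P(t)$. In both cases,
$n_c(t)-k\geq\min\{P(t),s\}$, which implies the claim.

Second, suppose that $B$ contains all items with $a_i\geq t$. The number of items $j\in B$ with $a_j<t$ is
then $|B|-n_a(t)\leq\Gamma+s-P(t)$. By the choice of~$U$, at most $(s-P(t))^+$ of them lie outside~$U$.
Moreover, $B$ contains $k+\min\{Q(t),s\}$ items with $b_j\geq t$. Each of them costs at least~$t$ unless it
lies outside $U$ and has $a_j<t$. Hence,
\[
n_c(t)-k\geq\min\{Q(t),s\}-(s-P(t))^+=\min\{P(t),s\}+\min\{Q(t),s\}-s.\qedhere
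\]
\end{proof}

\end{document}
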